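\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\vm}{{\mathbf m}}
\newcommand{\vq}{\bar{\mathbf q}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\Id}{{\rm Id}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Sharp bounds on the rate of convergence for finite
continuous-time Markov chains with given mean intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a finite inhomogeneous Markov chain can forget
its initial state if its transition graph and the mean value of each
intensity are prescribed, while the intensities may vary in time
independently of one another. For a strongly connected graph on $S+1$
states we prove a lower bound in total variation whose exponent is
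approached by periodic chains with long periods. Unless the underlying
undirected graph is a cycle or is bipartite, the supremum of the decay
parameter is the sum of all mean intensities divided by $S$, whatever
bottlenecks the chain has. Paths, cycles and the remaining bipartite
graphs each have their own formula. We also treat
birth-death-catastrophe processes, batch queues with state-dependent
intensities, and chains with an absorbing state.
\end{abstract}

\begin{keyword}
inhomogeneous Markov chains \sep ergodicity bounds \sep
mean intensities \sep decay parameter \sep exterior powers
\MSC[2020] 60J27 \sep 60J28 \sep 34D08
\end{keyword}

\end{frontmatter}

\section{Introduction}

How fast can an inhomogeneous Markov chain converge, if the mean value
of each of its intensities is given? There are two reasons to ask this.

(i) The mean intensities of a model are often known much better than
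their dependence on time. One would like to know which rates of
convergence are compatible with these means.

(ii) The dependence on time may be ours to choose, as when each
transition receives a fixed share of a common resource. Then we want to
know what the best timetable achieves, and whether it can overcome a
bottleneck.

The question is suggested by the two-sided bounds of Zeifman and Korolev
(2014). These bounds require a matrix $D$ such that $DB(t)D^{-1}$ is
essentially nonnegative, where $B(t)$ is the reduced intensity matrix.
In all three examples of that paper the exact rate depends only on the
integrals of the intensities. The approach goes back to birth-death
processes (Zeifman, 1995), and has since produced further lower bounds
and sharp bounds for several classes of chains (Zeifman et al, 2018,
2019a, 2019b). For an arbitrary chain on $S+1$ states, Liouville's
formula shows that the rate is at most the sum of all mean intensities
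divided by $S$. This bound ignores bottlenecks and looks very crude.

In this note we find the best bound on the rate that depends only on the
mean intensities, for every strongly connected transition graph. The
Liouville bound turns out to be sharp whenever the underlying undirected
graph is neither a cycle nor bipartite. In the exceptional cases a parity
obstruction gives another bound, and that bound is sharp. For instance,
for periodic birth-death processes with positive mean rates
$\bar\lambda_i$, $\bar\mu_j$ the supremum of the decay parameter is
$$\min_{i<j}\,(\bar\lambda_i+\bar\mu_j).$$
If a single catastrophe $2\to0$ is allowed, with an arbitrarily small
mean intensity $\bar\xi_2>0$, the supremum becomes
$$\frac1S\Big(\sum_i\bar\lambda_i+\sum_j\bar\mu_j+\bar\xi_2\Big).$$
Sharpness always refers to the class of all chains with the given graph
and means: the period is not restricted, and different transitions are
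timed independently. For one particular chain, bounds that use the whole
dependence on time can of course be better.

Time dependence is known to accelerate convergence. Olesker-Taylor and
Zanetti (2021) construct discrete-time chains that mix exactly in
finitely many steps, with no limit on the use of each edge. Wang and Lu
(2026) show numerically that reordering the stages of a reversible
protocol, with the integrals fixed, strongly affects relaxation. For
general linear systems, noise can bring the top Lyapunov exponent close
to the normalized trace (Arnold et al, 1983), but such noise need not
respect a graph or the signs of the intensities. We have not found the
optimal rate for given means in the literature.

The proofs borrow several ideas. The lower bound uses the interpretation
of minors by non-colliding particles (Karlin and McGregor, 1959), the
parity of sliding puzzles (Wilson, 1974; Horv\'ath et al, 2017), and the
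theorem of Heilmann and Lieb (1972). The fast chains are built from a
packing of branchings (Edmonds, 1973; B\'erczi and Frank, 2018). Their
singular values are then equalized by a device from the theory of linear
cocycles (Bochi and Viana, 2005; Bochi and Morris, 2015). There the
matrices are perturbed freely. Here the corrections must be made by the
chain itself, and the graph decides which of them are possible.

Notation and two lemmas are collected in Section 2. Section 3 contains
the general bounds. Sections 4--6 deal with birth-death-catastrophe
processes, batch queues and absorbing chains.

\section{Preliminaries}

Let $G$ be a directed graph without loops on $\cS=\{0,\dots,S\}$,
$S\ge1$, with the set of arcs $E$. Let $\bar G$ be the simple undirected
graph obtained by forgetting the directions. A continuous-time Markov
chain $X(t)$, $t\ge0$, is called a {\bf chain on $G$} if its intensities
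$q_a(t)$, $a\in E$, are nonnegative and locally integrable, and all other
transition intensities vanish. Put
$$m_a(t)=\int_0^tq_a(u)\,du,\qquad \vm(t)=(m_a(t))_{a\in E}.$$
We write $\|\cdot\|$ for the $l_1$-norm and $\ve_0,\dots,\ve_S$ for the
unit vectors. The letter $C$ stands for positive constants that depend
only on $G$.

The state probabilities satisfy
\begin{equation}
\frac{d{\mathbf p}}{dt}=\sum_{a\in E}q_a(t)A_a\,{\mathbf p},\qquad
A_{ij}=(\ve_j-\ve_i)\ve_i^T. \label{kolm}
\end{equation}
Let $U(t)$ be the Cauchy matrix of (\ref{kolm}), with $U(0)=\Id$.
Differences of distributions lie in the invariant subspace
$L=\{{\mathbf x}:\sum_ix_i=0\}$. For a column-stochastic matrix $M$ put
$$\delta(M)=\tfrac12\max_{i,j}\|M(\ve_i-\ve_j)\|.$$
This is the $l_1$ operator norm of $M|_L$, so it is submultiplicative and
does not exceed 1. The number $\delta(t)=\delta(U(t))$ is the largest
total variation distance at time $t$ between two distributions of the
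chain.

For $1\le k\le S$ let $M^{(k)}$ be the operator induced by $M$ on the
exterior power $\wedge^kL$, and let $|\cdot|$ be the Euclidean operator
norm. If $\sigma_1\ge\dots\ge\sigma_S$ are the singular values of
$M|_L$, then $|M^{(k)}|=\sigma_1\cdots\sigma_k$. For stochastic $M$ we
have $|M^{(k)}|\le C$ and $\delta(M)\le C|M^{(1)}|$.

\medskip

We now define the exponent in our bounds. For $\vm=(m_a)_{a\in E}\ge0$
and $W\subset\cS$, let $m^+(W)$ be the sum of $m_a$ over the arcs leaving
$W$. Put
\begin{equation}
f_k(\vm)=\min\sum_{r=0}^k m^+(W_r),\qquad 0\le k\le S, \label{f}
\end{equation}
where the minimum is over pairwise disjoint nonempty sets
$W_0,\dots,W_k$. Let $g_0(\vm),\dots,g_S(\vm)$ be the greatest convex
sequence with $g_k\le f_k$ for all $k$. Then $g_k\ge0$, $g_0=f_0=0$,
$g_S=f_S=\|\vm\|$ and $g_1=\min_{k\ge1}f_k/k$. The functions $g_k$
inherit from the $f_k$ the properties
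\begin{equation}
g_k(s\vm)=sg_k(\vm)\quad(s\ge0),\qquad
|g_k(\vm)-g_k(\vm')|\le\|\vm-\vm'\|. \label{lip}
\end{equation}
For a strongly connected $G$ put
\begin{equation}
\Gamma(\vm)=\frac{g_\kappa(\vm)}{\kappa},\qquad
\kappa=\begin{cases}
1,&\text{if $\bar G$ is a path},\\
2,&\text{if $\bar G$ is a cycle},\\
S-1,&\text{if $\bar G$ is any other bipartite graph},\\
S,&\text{otherwise}.
\end{cases} \label{Gamma}
\end{equation}
In the last case $\Gamma(\vm)=\|\vm\|/S$. In the third case
\begin{equation}
\Gamma(\vm)=\frac{\|\vm\|-\alpha}{S-1},\qquad
\alpha=\max\Big\{\max_i m^+(\{i\}),\
\max_{|W|\ge2}\frac{m(W)}{|W|-1}\Big\}, \label{bip}
\end{equation}
where $m(W)$ is the sum of $m_a$ over the arcs inside $W$. Indeed,
$g_S-g_{S-1}=\max_{k<S}(f_S-f_k)/(S-k)$. If $Y$ is the complement of
$W_0\cup\dots\cup W_k$, then
$$\frac{\|\vm\|-\sum_rm^+(W_r)}{S-k}=
\frac{\sum_rm(W_r)+\sum_{i\in Y}m^+(\{i\})}{\sum_r(|W_r|-1)+|Y|}
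\le\alpha .$$
Each term in the definition of $\alpha$ is obtained by taking $Y=\{i\}$
or $W_0=W$ and splitting the other states into singletons.

\medskip

Next we represent the chain by random maps. For $a=(i,j)\in E$ let
$\varphi_a:\cS\to\cS$ send $i$ to $j$ and fix the other states. Let $\cF$
consist of the identity and all compositions of these maps. Define
$P_\varphi\ve_i=\ve_{\varphi(i)}$ and $P_a=P_{\varphi_a}=\Id+A_a$, so
that
\begin{equation}
e^{sA_a}=e^{-s}\,\Id+(1-e^{-s})P_a. \label{exp}
\end{equation}
Take independent Poisson processes with intensities $q_a(t)$, apply
$\varphi_a$ at each point of the process with index $a$, and let
$\Phi_t\in\cF$ be the map accumulated by time $t$. Then
\begin{equation}
\wedge^kU(t)={\sf E}\,\wedge^k\!P_{\Phi_t},\qquad 1\le k\le S+1.
\label{wedge}
\end{equation}
To see this, note that $A_a$ has rank one, so that
$\wedge^k(\Id+\theta A_a)$ is affine in $\theta$, with derivative
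$\wedge^kP_a-\Id$. Hence both sides of (\ref{wedge}) solve the equation
$Y'=\sum_aq_a(t)(\wedge^kP_a-\Id)Y$, $Y(0)=\Id$. Restriction to
$\wedge^kL$ gives $U(t)^{(k)}={\sf E}P_{\Phi_t}^{(k)}$ for $k\le S$.

The permutation groups that occur in $\cF$ are known completely (Wilson,
1974; Horv\'ath et al, 2017). We need only their parity, and include the
short argument.

\begin{lemma} Let $G$ be strongly connected.

(i) If $I,J\subset\cS$ and $|I|=|J|$, then some $\varphi\in\cF$ maps $I$
onto $J$. For each such $\varphi$ there is $\psi\in\cF$ for which
$\psi\circ\varphi$ is the identity on $I$.

(ii) If $|I|=\kappa+1$, $\varphi\in\cF$ and $\varphi(I)=I$, then
$\varphi|_I$ is an even permutation.

(iii) If $1\le k<\kappa$, then there are a set $I$ with $|I|=k+1$ and a
map $\varphi\in\cF$ such that $\varphi(\cS)=I$ and $\varphi|_I$ is an odd
permutation.
\end{lemma}

{\bf Proof.} Put labelled tokens on the states of $I$. A {\it move} takes
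a token along an arc to a free state. A composition of maps $\varphi_a$
is injective on $I$ exactly when each factor either makes a move or
leaves all tokens in place.

(i) We first show that a move along $(i,j)$ can be undone by further
moves. Take a simple directed cycle through this arc, and put labelled
dummies on its free states. Consider the operation that exchanges the
dummy initially at $j$ with the object just before it on the cycle. For
the tokens, each application of this operation is a move or does nothing,
and the first application is the given move. The operation is a bijection
of a finite set of arrangements, so one of its powers is the identity.

This proves the second assertion. It also shows that tokens can be moved
along the edges of $\bar G$ in both directions. Exchanging the contents
of two adjacent states either is such a move or preserves the occupied
set. These exchanges generate the symmetric group, and the first
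assertion follows.

(ii) On a path two tokens keep their order. On a cycle three tokens keep
their cyclic order, so they are permuted evenly. With $S$ tokens on a
bipartite graph, the only free state makes a closed walk. This walk has
even length, and each of its steps is a transposition. With $S+1$ tokens
no move is possible.

(iii) On a cycle two tokens can be exchanged by sending one of them
round. If $\bar G$ is neither a path nor a cycle, some state $v$ has
three neighbours $x,y,z$. For $k\le S-2$ choose $I$ containing $x,y$ but
not $v,z$. The moves $x\to v\to z$, $y\to v\to x$, $z\to v\to y$ exchange
two tokens. If $k=S-1<\kappa$, then $\bar G$ has an odd cycle, and we
send the free state round it.

In each case we have an odd permutation of some $I$. It remains to
precede it by a map in $\cF$ that sends $\cS$ onto $I$ and fixes $I$
pointwise. For each $i\notin I$ take the first arc of a shortest directed
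path from $i$ to $I$, and apply these arcs in order of decreasing
distance from $I$. \hfill$\Box$

\medskip

For fixed $t$ put
$$Z_k=\sum_{|I|=k+1}\Pr\{\Phi_t\text{ is injective on }I\},
\qquad 0\le k\le S.$$

\begin{lemma} For any chain on $G$ we have $Z_k\ge e^{-g_k(\vm(t))}$,
$0\le k\le S$.
\end{lemma}

{\bf Proof.} Let $W_0,\dots,W_k$ attain the minimum in (\ref{f}) for
$\vm=\vm(t)$. With probability $e^{-f_k}$ no arc leaving one of these
sets is applied before time $t$. On this event $\Phi_t$ is injective on
any set with one point in each $W_r$. Thus $-\ln Z_k\le f_k$. It suffices
to prove that the sequence $-\ln Z_k$ is convex, that is,
\begin{equation}
Z_k^2\ge Z_{k-1}Z_{k+1},\qquad 0<k<S. \label{logc}
\end{equation}

Split $[0,t]$ into $n$ intervals with equal integrals of $\sum_aq_a$. In
each interval go through the arcs in a fixed order, and apply $\varphi_a$
if its Poisson process has a point there. The resulting map equals
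$\Phi_t$ unless some interval contains two points, which has probability
$O(1/n)$. So it is enough to prove (\ref{logc}) for a map obtained from a
fixed list of arcs $a_1,\dots,a_N$, applied independently with
probabilities $\theta_1,\dots,\theta_N$.

Consider the network with vertices $(i,r)$, $i\in\cS$, $0\le r\le N$, in
which the arc from $(i,r-1)$ to $(j,r)$ has weight
$(\Id+\theta_rA_{a_r})_{ji}$. Among particles at distinct states, at most
one has a choice at any step. Therefore $Z_k$ is the total weight of all
families of $k+1$ vertex-disjoint paths from level $0$ to level $N$, the
weight of a family being the product of the weights of its arcs.

Form an undirected graph with a vertex $v^+$ for each $v$ below level $N$
and a vertex $v^-$ for each $v$ above level $0$. Each arc $(v,w)$ gives
an edge $v^+w^-$ of the same weight. For each $v$ on the levels
$1,\dots,N-1$ add an edge $v^-v^+$ of weight 1, and call $v^-$ and $v^+$
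inner vertices. Families of $k+1$ disjoint paths correspond bijectively,
with the same weights, to matchings that cover all inner vertices and
have $(S+1)(N-1)+k+1$ edges.

The theorem of Heilmann and Lieb (1972) states that if $w_j$ is the total
weight of the $j$-edge matchings in a graph with nonnegative edge
weights, then $\sum_jw_jx^j$ has only real zeros. By Newton's
inequalities, $w_j^2\ge w_{j-1}w_{j+1}$. Apply this after multiplying the
weight of each edge by $R$ for each of its inner ends. Divide all $w_j$
by $R^{2(S+1)(N-1)}$ and let $R\to\infty$. Only the matchings that cover
all inner vertices survive, and we obtain (\ref{logc}). \hfill$\Box$

\section{General bounds}

\begin{theorem} Let $G$ be strongly connected, and let $\Gamma$ be given
by $(\ref{Gamma})$.

(a) Every chain on $G$ satisfies
\begin{equation}
\delta(t)\ge\frac{1}{S(S+1)}\,e^{-\Gamma(\vm(t))},\qquad t\ge0.
\label{lower}
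\end{equation}

(b) For every $\varepsilon\in(0,1)$ there is $K=K(G,\varepsilon)$ with
the following property. For any $\tau>0$ and any $\vm$ with all
$m_a\ge K$, some chain on $G$ has $\vm(\tau)=\vm$ and
\begin{equation}
\delta(\tau)\le K\,e^{-(1-\varepsilon)\Gamma(\vm)}. \label{upper}
\end{equation}
Its intensities on $[0,\tau]$ are piecewise constant, and their sum
equals $\|\vm\|/\tau$.
\end{theorem}

{\bf Proof of (a).} Let $I=\{i_0,\dots,i_\kappa\}$ and
$\ve_I=\ve_{i_0}\wedge\dots\wedge\ve_{i_\kappa}$. The operator
$\wedge^{\kappa+1}P_\varphi$ sends $\ve_I$ to $\pm\ve_{\varphi(I)}$ if
$\varphi$ is injective on $I$, and to zero otherwise. For
$\varphi\in\cF$ the sign depends only on the set $\varphi(I)$. Indeed,
suppose that $\varphi'(I)=\varphi(I)$, and let $\psi$ undo $\varphi$ as
in Lemma 1(i). Then $\psi\circ\varphi'$ is even on $I$ by Lemma 1(ii).

Thus there is no cancellation in (\ref{wedge}). Writing $U=U(t)$, we get
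\begin{align*}
\Pr\{\Phi_t\text{ is injective on }I\}
&=\|U\ve_{i_0}\wedge U\ve_{i_1}\wedge\dots\wedge U\ve_{i_\kappa}\|\\
&=\|U\ve_{i_0}\wedge U(\ve_{i_1}-\ve_{i_0})\wedge\dots\wedge
U(\ve_{i_\kappa}-\ve_{i_0})\|\\
&\le(2\delta(t))^\kappa .
\end{align*}
The number of sets $I$ is at most $\binom{S+1}{2}^\kappa$. By Lemma 2,
$$e^{-g_\kappa(\vm(t))}\le Z_\kappa\le\big(S(S+1)\,\delta(t)\big)^\kappa,$$
which is (\ref{lower}). \hfill$\Box$

\medskip

For part (b) we use one arc at a time. A {\bf schedule} is a product
$$M=e^{s_nA_{a_n}}\cdots e^{s_1A_{a_1}},\qquad a_r\in E,\quad s_r\ge0.$$
Its {\bf cost} is the vector ${\mathbf c}$ with
$c_a=\sum_{r:\,a_r=a}s_r$. Switching on the arcs $a_1,\dots,a_n$ in turn,
with intensity $\|{\mathbf c}\|/\tau$ and for times proportional to
$s_r$, we obtain a chain with $U(\tau)=M$ and $\vm(\tau)={\mathbf c}$.
Additional factors do not increase $\delta$. Hence it is enough to find a
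suitable schedule with ${\mathbf c}\le\vm$ coordinatewise.

We first make the product $\sigma_1\cdots\sigma_\kappa$ small, and then
spread the contraction evenly over its factors.

\begin{lemma} For any graph $G$ and any $\vm\ge0$ there is a schedule $M$
of cost at most $\vm$ such that $|M^{(k)}|\le Ce^{-g_k(\vm)}$ for
$1\le k\le S$.
\end{lemma}

{\bf Proof.} Call a set of arcs $F$ a forest if it contains no directed
cycle and at most one of its arcs leaves each state. The states left by
no arc of $F$ are its roots; let $r(F)$ be their number.

Let $T_F(s)$ be the product of the matrices $e^{sA_a}$, $a\in F$, in
which each arc acts after all arcs of $F$ that enter its tail. In the
corresponding random map $\Phi$ each arc is skipped with probability
$e^{-s}$, independently of the others. An arc that is not skipped empties
its tail for good. So $\Phi(\cS)$ consists of roots and of tails of
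skipped arcs. The rank of $P_\Phi|_L$ is $|\Phi(\cS)|-1$, and therefore
$P_\Phi^{(k)}=0$ unless at least $k+1-r(F)$ arcs are skipped. By
(\ref{wedge}),
\begin{equation}
|T_F(s)^{(k)}|\le C\,e^{-s(k+1-r(F))^+}, \label{forest}
\end{equation}
where $x^+=\max(x,0)$.

We use the following result, stated here with all arcs reversed
(B\'erczi and Frank, 2018, Theorem 23; see also Gao and Yang, 2019,
Corollary 1.9). {\it Let $r_1,\dots,r_N\in\{1,\dots,S\}$. A directed
multigraph on $\cS$ contains $N$ arc-disjoint forests with
$r_1,\dots,r_N$ roots if and only if, for all pairwise disjoint nonempty
sets $W_0,\dots,W_k$, the numbers of arcs leaving these sets add up to at
least $\sum_\nu(k+1-r_\nu)^+$.}

By (\ref{lip}), at the price of changing $C$ we may round each $m_a$ down
to a multiple of $S!$. Then all $g_k=g_k(\vm)$ are integers, since each
is a linear interpolation of two values of $f$ over a distance at most
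$S$. Put $n_1=g_1$ and $n_r=g_r-2g_{r-1}+g_{r-2}$ for $2\le r\le S$.
These are nonnegative integers, and
$$\sum_{r=1}^Sn_r(k+1-r)^+=g_k\le f_k,\qquad 0\le k\le S.$$
So the multigraph with $m_a$ copies of each arc $a$ contains arc-disjoint
forests, of which exactly $n_r$ have $r$ roots.

Let $s_F$ be the number of these forests that are copies of $F\subset E$,
and let $M$ be the product of the matrices $T_F(s_F)$ in any order. Its
cost is at most $\vm$. There are at most $2^{|E|}$ such factors, and
$\sum_Fs_F(k+1-r(F))^+=g_k$. The lemma now follows from (\ref{forest}).
\hfill$\Box$

\begin{lemma} Let $G$ be strongly connected and $1\le k<\kappa$.

(i) If a nonzero closed convex cone in $\wedge^kL$ is invariant under
$T^{(k)}$ for all schedules $T$, then it is the whole space.

(ii) There is $K_0=K_0(G)$ such that for any $x,y\in\wedge^kL$ some
schedule $T$, whose cost has norm at most $K_0$, satisfies
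$\langle y,T^{(k)}x\rangle=0$.
\end{lemma}

{\bf Proof.} (i) For distinct $i,j,l$ we have
$$A_{jl}A_{ij}-A_{ij}A_{jl}=A_{il}-A_{ij}.$$
By induction along directed paths, the Lie algebra generated by the
$A_a$, $a\in E$, contains all $A_{il}$, $i\ne l$. These matrices span all
linear maps from ${\mathbb R}^{S+1}$ to $L$, so their restrictions span
${\mathfrak{gl}}(L)$. The representation of ${\mathfrak{gl}}(L)$ in
$\wedge^kL$ is irreducible. Hence the operators $T^{(k)}$ have no common
invariant subspace except $\{0\}$ and $\wedge^kL$.

Let $Q$ be the cone. Take $I$ and $\varphi$ from Lemma 1(iii), and put
$R=P_\varphi^{(k)}$. By (\ref{exp}), $P_\varphi$ is a limit of schedules,
so $RQ\subset Q$. The matrix $P_\varphi$ maps $L$ onto the
$k$-dimensional subspace of vectors in $L$ supported on $I$, and it acts
on this subspace with determinant $-1$. Thus $R\ne0$ and $R^2=-R$.

The span of $Q$ is a nonzero invariant subspace, so it is $\wedge^kL$,
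and $Rx\ne0$ for some $x\in Q$. Both $Rx$ and $R^2x=-Rx$ lie in $Q$.
Therefore the invariant subspace $Q\cap(-Q)$ is nonzero, and it must be
the whole space.

(ii) We may assume that $x$ and $y$ have unit Euclidean length. Apply (i)
to the closed convex cone generated by all vectors $T^{(k)}x$. It shows
that $\langle y,T^{(k)}x\rangle<0$ for some schedule $T$. This inequality
persists for nearby pairs $(x,y)$, so by compactness finitely many
schedules serve all pairs and all $k<\kappa$. Let $K_0$ bound the norms
of their costs.

Given $x$ and $y$, change the sign of $y$ if necessary so that
$\langle y,x\rangle\ge0$, and take one of these schedules with
$\langle y,T^{(k)}x\rangle<0$. Multiply all its parameters $s_r$ by
$\theta\in[0,1]$. By continuity the scalar product vanishes for some
$\theta$. \hfill$\Box$

\medskip

{\bf Proof of (b).} For $\kappa=1$ the assertion follows from Lemma 3.
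Let $\kappa\ge2$, and put $u_0(M)=0$, $u_k(M)=-\ln|M^{(k)}|$.

Let $M$ be a schedule and $1\le k<\kappa$. The two largest singular
values of $M^{(k)}$ are $\rho_1=\sigma_1\cdots\sigma_k$ and
$\rho_2=\sigma_1\cdots\sigma_{k-1}\sigma_{k+1}$. Hence
$$M^{(k)}=\rho_1xy^T+H,\qquad |H|=\rho_2,\qquad
\rho_1\rho_2=e^{-u_{k-1}(M)-u_{k+1}(M)},$$
with unit vectors $x,y$. Choose $T$ by Lemma 4(ii). In the product
$M^{(k)}T^{(k)}M^{(k)}$ the term with $\rho_1^2$ vanishes, and each of
the other three terms has norm at most $C\rho_1\rho_2$. Together with
submultiplicativity this gives
\begin{equation}
\begin{aligned}
u_k(MTM)&\ge u_{k-1}(M)+u_{k+1}(M)-C,\\
u_j(MTM)&\ge2u_j(M)-C\qquad\text{for all }j.
\end{aligned} \label{double}
\end{equation}

Now start from the vector $(b_0,\dots,b_\kappa)=(0,\dots,0,1)$. At each
step replace $b_k$ by $(b_{k-1}+b_{k+1})/2$, with $k$ running cyclically
through $1,\dots,\kappa-1$. A step averages two neighbouring increments.
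So the vector remains convex, and its entries do not decrease and stay in
$[0,1]$. They converge to a vector that is fixed by every step, namely
$b_k=k/\kappa$. Let $b^n$ be the vector after $n$ steps, and fix
$N=N(\kappa,\varepsilon)$ with $b^N_1\ge(1-\varepsilon)/\kappa$.

Suppose that all $m_a\ge2^NK_0$, and put $m'_a=2^{-N}m_a-K_0$. Let $M_0$
be the schedule of Lemma 3 for $\vm'$. Define $M_{n+1}=M_nT_nM_n$, where
$T_n$ is chosen as above for $M_n$ and for the index $k$ used at step
$n+1$. Then
$$u_j(M_n)\ge2^n\,b^n_j\,g_\kappa(\vm')-C_n,\qquad 0\le j\le\kappa,$$
where $C_n$ depends only on $G$ and $n$. For $n=0$ this follows from
Lemma 3, and the induction step is (\ref{double}).

The cost of $M_N$ on the arc $a$ is at most
$2^Nm'_a+(2^N-1)K_0\le m_a$. By (\ref{lip}),
$2^Ng_\kappa(\vm')\ge g_\kappa(\vm)-2^NK_0|E|$. Therefore
$$\delta(M_N)\le Ce^{-u_1(M_N)}\le
Ke^{-(1-\varepsilon)g_\kappa(\vm)/\kappa}$$
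for some $K=K(G,\varepsilon)\ge2^NK_0$. \hfill$\Box$

\medskip

If all intensities have a common period $\tau$, the {\bf decay parameter}
of the chain is
\begin{equation}
\beta=-\lim_{t\to\infty}\frac{\ln\delta(t)}{t}=-\frac{\ln\rho}{\tau},
\label{beta}
\end{equation}
where $\rho$ is the spectral radius of $U(\tau)|_L$. The vector of mean
intensities is $\vq=\vm(\tau)/\tau$.

\begin{theorem} Let $G$ be strongly connected, $S\ge2$, and let
$\bar q_a>0$ for all $a\in E$. Consider all periodic chains on $G$, of
any period, with mean intensities $\vq$. Their decay parameters do not
exceed $\Gamma(\vq)$ and take every value in the interval
$(0,\Gamma(\vq))$. In particular, if $\bar G$ is neither a cycle nor
bipartite, then
\begin{equation}
\sup\beta=\frac1S\sum_{a\in E}\bar q_a. \label{trace}
\end{equation}
\end{theorem}

{\bf Proof.} Bound (\ref{lower}) at the multiples of the period gives
$\beta\le\Gamma(\vq)$. Take the chain of Theorem 1(b) with
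$\vm=\tau\vq$ and large $\tau$, and continue it periodically. Since
$\rho\le\delta(\tau)$, it has
$\beta\ge(1-\varepsilon)\Gamma(\vq)-\tau^{-1}\ln K$.

To get small values of $\beta$, put tokens on two states $i$ and $j$. By
Lemma 1(i) and the assumption $S\ge2$, there is a sequence of moves that
returns each token to its place and leaves every state free at some
stage. Replace each move along an arc $a$ by the factor
$e^{\sqrt\tau A_a}$. For each $a\in E$ insert one more factor
$e^{s_aA_a}$ at a stage when the tail of $a$ is free, choosing
$s_a=\tau\bar q_a-O(\sqrt\tau)$ so that the total cost is $\tau\vq$. As
$\tau\to\infty$, this schedule tends to a matrix $P_\varphi$ that fixes
$\ve_i-\ve_j$. Hence $\rho\to1$ and $\beta\to0$.

Finally, take a fast chain and a slow chain with the same large period.
Convex combinations of their intensities have means $\vq$, and $\beta$
depends continuously on the combination by (\ref{beta}). This gives all
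intermediate values. \hfill$\Box$

\begin{remark} Liouville's formula gives
$\det(U(t)|_L)=e^{-\|\vm(t)\|}$, whence $\delta(t)\ge e^{-\|\vm(t)\|/S}$.
So for $\kappa=S$ only part (b) of Theorem 1 is new. In general
$\Gamma(\vm)\le\|\vm\|/S$ by convexity. Theorem 2 does not say whether
the value $\Gamma(\vq)$ itself is attained by a periodic chain.
\end{remark}

\begin{remark} The reduced intensity matrix $B(t)$ is the matrix of
system $(\ref{kolm})$ on $L$ in the coordinates
${\mathbf z}=(x_1,\dots,x_S)^T$. Suppose that one nonsingular $D$ makes
all off-diagonal entries of $DB(t)D^{-1}$ nonnegative for all chains on a
strongly connected graph $G$. Then the cone $\{D{\mathbf z}\ge0\}$ is
invariant under all schedules, and Lemma 4(i) forces $\kappa=1$. Thus,
unless $\bar G$ is a path, the hypothesis of Zeifman and Korolev (2014)
with a fixed $D$ always imposes relations between the intensities.
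\end{remark}

\section{Birth-death-catastrophe process}

Let $X(t)$ have birth rates $\lambda_0(t),\dots,\lambda_{S-1}(t)$ and
death rates $\mu_1(t),\dots,\mu_S(t)$. Let catastrophes $k\to0$, with
rates $\xi_k(t)$, be allowed from the states of a set
${\mathcal C}\subset\{2,\dots,S\}$. A catastrophe from state 1 is counted
as a death. We denote the coordinates of $\vm$ by $\hat\lambda_i$,
$\hat\mu_j$ and $\hat\xi_k$.

If ${\mathcal C}$ is empty, then $\bar G$ is a path and
$\Gamma=\min_{k\ge1}f_k/k$. Put
$w=\min_{i<j}(\hat\lambda_i+\hat\mu_j)$. The sets $\{0,\dots,i\}$ and
$\{j,\dots,S\}$ show that $f_1\le w$. Conversely, given disjoint sets
$W_0,\dots,W_k$, choose a maximal run of consecutive states in each, and
order these runs from left to right. If one run ends at $i$ and the next
begins at $j$, then the arcs $(i,i+1)$ and $(j,j-1)$ leave the
corresponding sets. All these $2k$ arcs are distinct, so $f_k\ge kw$.
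Thus $\Gamma=w$.

If ${\mathcal C}=\{S\}$, then $\bar G$ is a cycle. For any other nonempty
${\mathcal C}$ it has a vertex of degree at least 3. A catastrophe from
$k$ closes a cycle of length $k+1$, and $\bar G$ is bipartite exactly
when all elements of ${\mathcal C}$ are odd. We have proved the following.

\begin{theorem} For a birth-death process without catastrophes, Theorems
1 and 2 hold with
\begin{equation}
\Gamma(\vm)=\min_{0\le i<j\le S}(\hat\lambda_i+\hat\mu_j).
\end{equation}
For ${\mathcal C}=\{S\}$ they hold with $\Gamma=g_2/2$. For any other
nonempty ${\mathcal C}$, the exponent $\Gamma$ is given by $(\ref{bip})$
if all elements of ${\mathcal C}$ are odd, and by
\begin{equation}
\Gamma(\vm)=\frac1S\Big(\sum_{i=0}^{S-1}\hat\lambda_i+
\sum_{j=1}^S\hat\mu_j+\sum_{k\in{\mathcal C}}\hat\xi_k\Big)
\end{equation}
if at least one of them is even.
\end{theorem}

\begin{example} Let $S\ge3$, and let all mean birth and death rates equal
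1, except that $\bar\lambda_{l-1}=\bar\mu_l=\eta\in(0,1)$ for one
$l\ge3$. Without catastrophes every periodic process has
$\beta\le2\eta$. Now allow the catastrophe $2\to0$, with any positive
mean rate. The weak edge is still the only link between the two parts of
the state space. Nevertheless $\sup\beta>2(S-1)/S$, however small $\eta$
is.
\end{example}

\begin{example} The cancellation behind $(\ref{double})$ can be seen
explicitly for $S=2$. Consider two birth phases between two catastrophe
phases:
$$M=e^{sA_{20}}\,e^{(\ln2)A_{01}}\,e^{(\ln2)A_{12}}\,e^{sA_{20}}.$$
The matrix $P_{20}$ maps $L$ onto the line spanned by $(-1,1,0)^T$. The
birth phases take this vector to $(-1,\frac12,\frac12)^T$ and then to
$(-\frac12,0,\frac12)^T$, which $P_{20}$ annihilates. By $(\ref{exp})$,
$$\delta(M)\le1-(1-e^{-s})^2\le2e^{-s}.$$
Yet the integrated intensities of all transitions into and out of state 1
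add up to $2\ln2$, for every $s$.
\end{example}

\section{Queue with batch arrivals and group services}

Let $X(t)$ be the number of customers in a system of capacity $S$, where
customers arrive and leave in batches. Let
${\mathcal B}\subset\{1,\dots,S\}$ be the set of admissible batch sizes,
so that $(i,j)\in E$ exactly when $|i-j|\in{\mathcal B}$. The intensities
may depend on the time, the batch size and the state.

Suppose that ${\mathcal B}$ contains 1 and some $b$ with $1<b<S$. The
state $b$ has the neighbours $0$, $b-1$ and $b+1$, so $\bar G$ is neither
a path nor a cycle. If all sizes are odd, the even and the odd states
form a bipartition. An even size, together with single steps, closes an
odd cycle. So the parity of the batch sizes decides which formula
applies.

\begin{theorem} Let ${\mathcal B}$ contain 1 and a size strictly between
1 and $S$. Then Theorems 1 and 2 hold with $\Gamma(\vm)=\|\vm\|/S$ if
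${\mathcal B}$ contains an even size, and with $\Gamma$ given by
$(\ref{bip})$ otherwise.
\end{theorem}

\begin{example} Let $S\ge3$, and let batches of each size $k$ arrive and
leave with periodic intensities $\lambda(t)/k$ and $\mu(t)/k$, where
$\bar\lambda,\bar\mu>0$. Then $\beta=\bar\lambda+\bar\mu$ (Zeifman and
Korolev, 2014, Example 2). There are $S+1-k$ arcs of length $k$ in each
direction. Hence, over all periodic chains with the same mean
intensities,
$$\sup\beta=(\bar\lambda+\bar\mu)
\Big(\frac{S+1}{S}\sum_{k=1}^S\frac1k-1\Big)
\sim(\bar\lambda+\bar\mu)\ln S,\qquad S\to\infty.$$
\end{example}

\begin{remark} Bound $(\ref{lower})$ applies in particular to the SZK
model, in which the intensities do not depend on the state, and it needs
no monotonicity in the batch size. The fast chains constructed above do
depend on the state. We do not claim sharpness within the SZK class.
\end{remark}

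\section{Markov chain with absorption in zero}

Now let $G$ be any graph in which no arc leaves 0. Put
$$\Gamma_0(\vm)=\min\big\{m^+(W):\
\emptyset\ne W\subset\{1,\dots,S\}\big\}.$$
A chain started in such a set $W$ stays there up to time $t$ with
probability at least $e^{-m^+(W)}$, where $\vm=\vm(t)$. A chain started
in 0 never enters $W$. Hence $\delta(t)\ge e^{-\Gamma_0(\vm(t))}$.

On the other hand, at least $k$ of any $k+1$ disjoint sets avoid 0. So
$f_k\ge k\Gamma_0$ and $g_1\ge\Gamma_0$. Lemma 3 does not require strong
connectivity, and with $k=1$ it gives a matching upper bound.

\begin{theorem} Let no arc of $G$ leave 0. Then every chain on $G$
satisfies
\begin{equation}
\delta(t)\ge e^{-\Gamma_0(\vm(t))},\qquad t\ge0.
\end{equation}
For any $\tau>0$ and $\vm\ge0$, some chain on $G$ has $\vm(\tau)=\vm$ and
\begin{equation}
\delta(\tau)\le Ce^{-\Gamma_0(\vm)}.
\end{equation}
In particular, $\sup\beta=\Gamma_0(\vq)$ over all periodic chains on $G$
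with mean intensities $\vq$.
\end{theorem}

\begin{example} For a birth-death process with $\lambda_0(t)\equiv0$ we
have $\Gamma_0(\vq)=\min_k\bar\mu_k$. Indeed, the death arc from the
least element of $W$ leaves $W$, and for $W=\{k,\dots,S\}$ no other arc
does. Let $S\ge2$, and take $\lambda_k(t)=2\phi(t)$ for $0<k<S$,
$\mu_1(t)=3\phi(t)$, $\mu_k(t)=6\phi(t)$ for $1<k<S$, and
$\mu_S(t)=2\phi(t)$, with periodic $\phi$. Then $\beta=\bar\phi$ (Zeifman
and Korolev, 2014, Example 3). Over all periodic processes with the same
means, $\sup\beta=2\bar\phi$.
\end{example}

\newpage

\begin{center}{\bf References}\end{center}
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Arnold, L., Crauel, H., Wihstutz, V. 1983. Stabilization of linear
systems by noise. SIAM J. Control Optim., 21, 451--461.

B\'erczi, K., Frank, A. 2018. Supermodularity in unweighted graph
optimization I: Branchings and matchings. Math. Oper. Res., 43, 726--753.

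Bochi, J., Morris, I. D. 2015. Continuity properties of the lower
spectral radius. Proc. London Math. Soc., 110, 477--509.

Bochi, J., Viana, M. 2005. The Lyapunov exponents of generic
volume-preserving and symplectic maps. Ann. of Math., 161, 1423--1485.

Edmonds, J. 1973. Edge-disjoint branchings. In: Combinatorial Algorithms
(R. Rustin, ed.). New York: Algorithmics Press, 91--96.

Gao, H., Yang, D. 2019. Packing branchings under cardinality constraints
on their root sets. arXiv:1908.10795.

Heilmann, O. J., Lieb, E. H. 1972. Theory of monomer-dimer systems.
Comm. Math. Phys., 25, 190--232.

Horv\'ath, G., Nehaniv, C. L., Podoski, K. 2017. The maximal subgroups
and the complexity of the flow semigroup of finite (di)graphs.
arXiv:1705.09577.

Karlin, S., McGregor, J. 1959. Coincidence probabilities. Pacific J.
Math., 9, 1141--1164.

Olesker-Taylor, S., Zanetti, L. 2021. Geometric bounds on the fastest
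mixing Markov chain. arXiv:2111.05816.

Wang, Y., Lu, Z. 2026. Slow is fast: raising barriers to accelerate
thermal relaxation. arXiv:2607.11877.

Wilson, R. M. 1974. Graph puzzles, homotopy, and the alternating group.
J. Combin. Theory Ser. B, 16, 86--96.

Zeifman, A. I. 1995. Upper and lower bounds on the rate of convergence
for nonhomogeneous birth and death processes. Stoch. Proc. Appl., 59,
157--173.

Zeifman, A. I., Korolev, V. Yu. 2014. Two-sided bounds on the rate of
convergence for continuous-time finite inhomogeneous Markov chains.
arXiv:1411.2807.

Zeifman, A. I., Korolev, V. Yu., Satin, Ya. A., Kiseleva, K. M. 2018.
Lower bounds for the rate of convergence for continuous-time
inhomogeneous Markov chains with a finite state space. Statist. Probab.
Lett., 137, 84--90.

Zeifman, A. I., Satin, Ya. A., Kiseleva, K. M. 2019a. On obtaining sharp
bounds of the rate of convergence for a class of continuous-time Markov
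chains. arXiv:1905.10507.

Zeifman, A., Satin, Ya., Kryukova, A., Razumchik, R., Kiseleva, K.,
Shilova, G. 2019b. On the three methods for bounding the rate of
convergence for some continuous-time Markov chains. arXiv:1911.04086.

\end{document}
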